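# A SHORT CONVERGENCE PROOF FOR A SEQUENTIAL SYSTEMS OF LINEAR EQUATIONS ALGORITHM – INEQUALITY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the two convergence theorems of Gao, Guo, He and Wu for their algorithm of sequential systems of linear equations (SSLE). Neither the algorithm nor the assumptions are changed. For continuously differentiable data with a compact feasible level set, linearly independent active gradients, and bounded, uniformly positive definite Hessian estimates, every limit point is a Kuhn-Tucker point. Convergence is one-step superlinear if, in addition, the data are twice continuously differentiable, a limit point satisfies second order sufficiency and strict complementarity with multipliers not above the algorithm's cap, and the Hessian estimates satisfy a projected Dennis-Moré condition. Both proofs rest on one uniform estimate, obtained by scaling the rows of the coefficient matrix.

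*Key words:* Inequality constrained optimization, QP-free algorithms, Row scaling, Global convergence, Superlinear convergence.

## 1. Introduction

Let $f,g_1,\dots,g_m$ be real functions on the Euclidean space $E^n$. Our subject is the problem

$$
(IP)\qquad \min\ f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\}.
$$

In Ref.[2], Panier, Tits and Herskovits computed feasible descent directions for (IP) from linear systems rather than from quadratic programs. In Ref.[1], Gao, Guo, He and Wu developed this method into Algorithm A below, which solves four systems with one matrix at each iteration. Their main results are global convergence (their Theorem 3.12) and one-step superlinear convergence (their Theorem 4.10).

The analysis in Ref.[1] uses eighteen lemmas, most of them stated without proof. The global part splits into two cases, according to whether the preceding direction tends to zero. The local part refers to the report [3] for the acceptance of the unit step. It then compares the direction with the solution of a quadratic program, so as to apply theorems from Refs.[2,4]. Later methods of this family, such as those of Refs.[5-8], use different iterations. In particular, Ref.[7] obtains a simpler analysis by designing a simpler algorithm.

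Here both theorems are proved for Algorithm A itself, under the assumptions A1-A5 and A1-A7 of Ref.[1] respectively. The only optimization result quoted is the textbook second order sufficiency theorem. The proof is based on three observations.

(1) After its rows are scaled, the coefficient matrix lies in a compact set of nonsingular matrices, however small the multiplier estimates become. No formula for its inverse is needed, and no subsequence of matrices is extracted.

(2) The resulting bounds give $x_{k+1}-x_k\to0$ at once. Near a limit point that is not a Kuhn-Tucker point, two consecutive iterations therefore both have a sizeable descent slope. The first keeps the multiplier estimates away from zero, so the second decreases $f$ by a fixed amount. This replaces the two cases by a single argument.

(3) The same estimate lets us show directly that $x_k+d_k$ is superlinearly close to the solution. Acceptance of the unit step then follows from Taylor expansions, and no quadratic program appears.

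Several ingredients are borrowed. The descent identity of Lemma 3.2, the arc search estimate and the use of consecutive iterations go back to Refs.[1,2]. The closest antecedent of Lemma 3.1 is due to Qi and Qi [5] (see also Ref.[8]), who obtain a uniformly bounded inverse by building a different matrix from the Fischer-Burmeister function. Our point is that a row scaling, made only in the proof, gives the needed bound for the original matrix. Lemma 4.2 is an argument of the Boggs-Tolle-Wang type [9]. Deducing the unit step from the quality of the direction follows Dennis and Moré [10] and Facchinei [11]. The passage from an isolated limit point to convergence is Ostrowski's argument [12].

Section 2 recalls the algorithm, Section 3 treats global convergence, and Section 4 treats the rate. Implementation and the choice of Hessian update, for which see Ref.[1], are not discussed.

## 2. Algorithm A

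Write $X$ for the feasible set, $I(x)=\{j\mid g_j(x)=0\}$, $e=(1,\dots,1)^T$ and $L(x,\lambda)=f(x)+\sum_j\lambda_jg_j(x)$. A point $x\in X$ is a Kuhn-Tucker (K-T) point with multiplier vector $\lambda$ if

$$\nabla_xL(x,\lambda)=0,\qquad \lambda\ge0,\qquad \lambda_jg_j(x)=0\quad(j\in I).$$

Positive definite matrices are understood to be symmetric. The standing assumptions are:

**A1.** $X\neq\emptyset$.

**A2.** $f,g_1,\dots,g_m$ are of class $C^1$.

At iteration $k$ put $a_{kj}=\nabla g_j(x_k)$, $s_{kj}=-g_j(x_k)$, $A_k=(a_{k1},\dots,a_{km})$, $M_k=\operatorname{diag}(\mu_{kj})$, $S_k=\operatorname{diag}(s_{kj})$ and

$$
F_k=\begin{pmatrix}H_k&A_k\\ M_kA_k^T&-S_k\end{pmatrix}.
$$

The following is the algorithm of Section 2 of Ref.[1]. Our $\sigma_k$ and $\tilde d_k$ are written there as $\rho_k\|d_k^1\|^\eta$ and $\hat d_k-d_k$.

**ALGORITHM A.**

*Parameters.* $\alpha\in(0,\frac12)$; $\beta,\theta,\gamma\in(0,1)$; $\eta>2$; $\tau\in(2,3)$; $\bar\mu>0$.

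*Data.* $x_0\in X$, a positive definite $H_0$, and $\mu_{0j}\in(0,\bar\mu]$ for $j\in I$. Start with $k=0$.

*Step 1. Directions.*

(1) Solve
$$
\text{(LS1)}\qquad F_k\begin{pmatrix}d_k^0\\ \lambda_k^0\end{pmatrix}=\begin{pmatrix}-\nabla f(x_k)\\0\end{pmatrix}.
$$
Stop if $d_k^0=0$ and $\lambda_k^0\ge0$.

(2) Put $v_{kj}=\lambda_{kj}^0$ if $\lambda_{kj}^0\le0$, and $v_{kj}=\lambda_{kj}^0s_{kj}\|d_k^0\|^2$ otherwise. Solve
$$
\text{(LS2)}\qquad F_k\begin{pmatrix}d_k^1\\ \lambda_k^1\end{pmatrix}=\begin{pmatrix}-\nabla f(x_k)\\M_kv_k\end{pmatrix}.
$$

(3) Put
$$
\delta_k=-\nabla f(x_k)^Td_k^1,\qquad \sigma_k=\frac{(1-\theta)\,\delta_k\|d_k^1\|^\eta}{1+|e^T\lambda_k^0|\,\|d_k^1\|^\eta},
$$
and solve
$$
\text{(LS3)}\qquad F_k\begin{pmatrix}d_k-d_k^1\\ \lambda_k-\lambda_k^1\end{pmatrix}=\begin{pmatrix}0\\-\sigma_k\mu_k\end{pmatrix}.
$$

(4) Let $I_k=\{j\mid\lambda_{kj}^0\ge s_{kj}\}$. Put $h_{kj}=\mu_{kj}g_j(x_k+d_k)$ for $j\in I_k$, and $h_{kj}=0$ otherwise. With an empty maximum read as $0$, put
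$$
\omega_k=\max_{j\in I_k,\ \lambda_{kj}\ne0}\Big|\frac{\mu_{kj}}{\lambda_{kj}}-1\Big|,\qquad \phi_k=\max\{\|d_k\|^\tau,\ \omega_k^\gamma\|d_k\|^2\},
$$
and solve
$$
\text{(LS4)}\qquad F_k\begin{pmatrix}\tilde d_k\\ \hat\lambda_k\end{pmatrix}=\begin{pmatrix}0\\-\phi_ke-h_k\end{pmatrix}.
$$
Reset $\tilde d_k$ to $0$ if $I_k=\emptyset$ or $\|\tilde d_k\|>\|d_k\|$.

*Step 2. Line search.* With $x_k(t)=x_k+td_k+t^2\tilde d_k$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which
$$
x_k(t)\in X,\qquad f(x_k(t))\le f(x_k)+\alpha t\nabla f(x_k)^Td_k. \tag{2.1}
$$

*Step 3. Updates.* Choose a positive definite $H_{k+1}$ and put
$$
x_{k+1}=x_k(t_k),\qquad \mu_{k+1,j}=\min\{\max\{\lambda_{kj}^0,\|d_k\|\},\bar\mu\}\quad(j\in I). \tag{2.2}
$$
Increase $k$ by one and go to Step 1.

## 3. Global Convergence

Three more assumptions are in force from now on.

**A3.** $\Omega=\{x\in X\mid f(x)\le f(x_0)\}$ is compact.

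**A4.** At each $x\in X$ the gradients $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

**A5.** The eigenvalues of all $H_k$ lie in a fixed interval $[\kappa_1,\kappa_2]$ with $\kappa_1>0$.

Lemmas 3.1-3.3 concern a single iteration that begins with $x_k\in\Omega$ and $0<\mu_{kj}\le\bar\mu$. Theorem 3.4 will show that every iteration begins in this way. We drop the index $k$ where no confusion can arise. All bounds, including the constants in $O(\cdot)$, are independent of $k$.

**Lemma 3.1.** *The matrix $F$ is nonsingular, and the solution of*
$$
Hu+Ay=r,\qquad \mu_ja_j^Tu-s_jy_j=b_j\quad(j\in I) \tag{3.1}
$$
*satisfies*
$$
\|u\|+\|y\|=O\Big(\|r\|+\sum_j\frac{|b_j|}{\mu_j+s_j}\Big).
$$

*Proof.* Divide the $j$th equation of the second group by $\mu_j+s_j$. Its left side becomes
$$(1-q_j)a_j^Tu-q_jy_j,\qquad q_j=\frac{s_j}{\mu_j+s_j}.$$
Let $B=\bar\mu+\max\{|g_j(x)|\mid x\in\Omega,\ j\in I\}$. The scaled matrix is a continuous function of $(x,H,q)$, and this triple lies in the compact set given by
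$$
x\in\Omega,\qquad H\text{ symmetric with spectrum in }[\kappa_1,\kappa_2],\qquad -g_j(x)/B\le q_j\le1\quad(j\in I).
$$
It is therefore enough to show that the scaled matrix is nonsingular at every point of this set.

Let $(u,y)$ be in its kernel. From $(1-q_j)a_j^Tu=q_jy_j$ and $0\le q_j\le1$ we get $y_ja_j^Tu\ge0$. Hence $u^THu=-\sum_jy_ja_j^Tu\le0$, so $u=0$. This leaves $Ay=0$ and $q_jy_j=0$. Since $q_j>0$ for $j\notin I(x)$, A4 gives $y=0$. ∎

Put $\Sigma=\operatorname{diag}(s_j/\mu_j)$. The pairs $(d^0,\lambda^0)$, $(d^1,\lambda^1)$ and $(d,\lambda)$ are the solutions $(u,y)$ of
$$
Hu+Ay=-\nabla f(x),\qquad A^Tu=\Sigma y+w \tag{3.2}
$$
for $w=0$, $w=v$ and $w=v-\sigma e$ respectively. In particular,
$$
a_j^Td=\frac{\lambda_j}{\mu_j}s_j+v_j-\sigma\qquad(j\in I). \tag{3.3}
$$

**Lemma 3.2.** (i) *We have $\nabla f(x)^Td\le-\theta\delta$ and*
$$
\delta\ge\kappa_1\|d^0\|^2+\frac1{\bar\mu}\sum_js_j(\lambda_j^0)^2+\sum_j\min\{\lambda_j^0,0\}^2. \tag{3.4}
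$$

(ii) *The vectors $d^0,\lambda^0,d^1,d,\lambda$ are bounded, and*
$$\|d^1-d^0\|=O(\|v\|),\qquad \|d-d^0\|+\|\lambda-\lambda^0\|=O(\|v\|+\sigma).$$

(iii) *$\|d\|^2=O(\delta)$ and $\delta=O(\|d\|)$.*

*Proof.* (i) Since $-\nabla f(x)=Hd^0+A\lambda^0$ and $\Sigma\lambda^0=A^Td^0$, a solution of (3.2) satisfies
$$
\begin{aligned}
-\nabla f(x)^Tu&=(d^0)^THu+(\lambda^0)^T(\Sigma y+w)=(d^0)^T(Hu+Ay)+(\lambda^0)^Tw\\
&=(d^0)^THd^0+(\lambda^0)^T\Sigma\lambda^0+(\lambda^0)^Tw.
\end{aligned}
$$
Taking $w=v$ gives (3.4), so $\delta,\sigma\ge0$. Taking $w=v-\sigma e$ gives $-\nabla f(x)^Td=\delta-\sigma e^T\lambda^0\ge\theta\delta$.

(ii) Lemma 3.1 bounds $(d^0,\lambda^0)$. The difference $(u-d^0,y-\lambda^0)$ solves (3.1) with $r=0$ and $b_j=\mu_jw_j$, so it is $O(\|w\|)$. This proves the two estimates and bounds $v$, $d^1$, $\delta$, $\sigma$ and $(d,\lambda)$ in turn.

(iii) By (3.4) and (ii), each of $\|d^0\|$, $\|v\|$ and $\sigma$ is $O(\sqrt\delta)$, and hence so is $\|d\|$. Also $\theta\delta\le\|\nabla f(x)\|\,\|d\|$ by (i). ∎

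**Lemma 3.3.** *For each $\varepsilon>0$ there is $\bar t\in(0,1]$, independent of $k$, such that $\min\{\delta,\mu_1,\dots,\mu_m\}\ge\varepsilon$ implies (2.1) for all $t\in(0,\bar t\,]$. In that case $t_k\ge\beta\bar t$.*

*Proof.* We have $\varepsilon\le\|\nabla f(x)\|\,\|d^1\|$, and the denominator of $\sigma$ is bounded, so $\sigma$ is bounded away from zero. Also $v_j\le|\lambda_j^0|\,\|d^0\|^2s_j$. Thus (3.3) gives constants $c,C>0$, depending on $\varepsilon$ but not on $k$, with
$$a_j^Td\le Cs_j-c\qquad(j\in I).$$
The gradients are uniformly continuous on bounded sets, and $\|\tilde d\|\le\|d\|=O(1)$. Hence, as $t\downarrow0$ and uniformly in $k$,
$$
\begin{aligned}
g_j(x(t))&\le-(1-Ct)s_j-ct+o(t),\\
f(x(t))-f(x)-\alpha t\nabla f(x)^Td&\le-(1-\alpha)\theta\varepsilon t+o(t).
\end{aligned}
$$
Both right sides are negative on an interval $(0,\bar t\,]$ independent of $k$. ∎

**Theorem 3.4.** *Under A1-A5, Algorithm A is well defined, and $x_k\in\Omega$ and $0<\mu_{kj}\le\bar\mu$ at every iteration. If it stops, it does so at a K-T point.*

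*Proof.* We use induction on $k$. The four systems have unique solutions by Lemma 3.1. If the stopping test holds, it and (LS1) are the K-T conditions. Otherwise $\delta_k>0$ by (3.4), and the line search ends by Lemma 3.3. Since $\nabla f(x_k)^Td_k<0$, we get $x_{k+1}\in\Omega$ and $d_k\ne0$, whence $\mu_{k+1,j}>0$ for all $j$. ∎

Below, $\{\cdot\}_K$ denotes the subsequence with indices in an infinite set $K$.

**Lemma 3.5.** *If $\{x_k\}_K\to x^*$ and $\{\delta_k\}_K\to0$, then $x^*$ is a K-T point and $\{\lambda_k^0\}_K$ converges to its multiplier vector.*

*Proof.* Let $\lambda^*$ be any limit point of the bounded sequence $\{\lambda_k^0\}_K$. Passing to the limit in (3.4) and in $\nabla_xL(x_k,\lambda_k^0)=-H_kd_k^0$ gives the K-T conditions for $(x^*,\lambda^*)$. By A4 they determine $\lambda^*$ uniquely. ∎

We can now prove Theorem 3.12 of Ref.[1].

**Theorem 3.6.** *Under A1-A5, Algorithm A stops at a K-T point or produces an infinite sequence. In the latter case $x_{k+1}-x_k\to0$, and every limit point is a K-T point of (IP).*

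*Proof.* Suppose the sequence is infinite. We have $f(x_k)-f(x_{k+1})\ge\alpha\theta t_k\delta_k$, and $f$ is bounded on $\Omega$, so $t_k\delta_k\to0$. By Lemma 3.2(iii),
$$
\|x_{k+1}-x_k\|^2\le4t_k^2\|d_k\|^2=O(t_k\delta_k)\to0.
$$

Let $\{x_k\}_K\to x^*$, and suppose $x^*$ is not a K-T point. Then $\{x_{k+1}\}_K\to x^*$ too, so by Lemma 3.5 both $\delta_k$ and $\delta_{k+1}$ are bounded away from zero for $k\in K$. The bound on $\delta_k$ passes to $\|d_k\|$ by Lemma 3.2(iii), and then to every $\mu_{k+1,j}$ by (2.2). Lemma 3.3 now bounds $t_{k+1}$ away from zero for $k\in K$. This contradicts $t_{k+1}\delta_{k+1}\to0$. ∎

## 4. Rate of Convergence

In this section the sequence is infinite, and the remaining assumptions of Ref.[1] are added.

**A2′.** $f,g_1,\dots,g_m$ are of class $C^2$.

**A6.** Some limit point $x^*$ of $\{x_k\}$, with multiplier vector $\lambda^*$ and active set $J=I(x^*)$, has the following properties:

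(i) $\lambda_j^*>0$ for $j\in J$, and $W=\nabla_{xx}^2L(x^*,\lambda^*)$ is positive definite on $T=\{p\mid\nabla g_j(x^*)^Tp=0,\ j\in J\}$;

(ii) $\lambda_j^*\le\bar\mu$ for all $j$.

**A7.** $\|Q_k(H_k-W)d_k^0\|=o(\|d_k^0\|)$, where $Q_k$ is the orthogonal projector onto $\{p\mid a_{kj}^Tp=0,\ j\in J\}$.

We use the second order sufficiency theorem [13, Theorem 12.6] in this form: *for $C^2$ data, a K-T point with property A6(i) is a strict local minimizer of $f$ on $X$.*

Put
$$\ell(x)=L(x,\lambda^*),\qquad z_k=x_k-x^*,\qquad \zeta_k=\|z_k\|.$$
Then $\ell(x^*)=f(x^*)$, $\nabla\ell(x^*)=0$, and $s_{kj}=O(\zeta_k)$ for $j\in J$. Since $f(x_k)$ decreases strictly to $f(x^*)$, we have $\zeta_k>0$. The symbols $O$ and $o$ now refer to $k\to\infty$.

**Lemma 4.1.** (i) *$x_k\to x^*$ and $\|F_k^{-1}\|=O(1)$.*

(ii) *The vectors $d^0$, $d$, $\lambda^0-\lambda^*$ and $\lambda-\lambda^*$ are $O(\zeta)$, and $\mu_k\to\lambda^*$.*

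(iii) *$\lambda_j^0=o(\zeta)$ for $j\notin J$, $d-d^0=o(\zeta)$, and*
$$
a_j^Td=\frac{\lambda_j}{\mu_j}s_j+o(\zeta^2),\qquad \frac{\lambda_j}{\mu_j}\to1\qquad(j\in J). \tag{4.1}
$$

*Proof.* (i) All limit points are feasible and have the value $f(x^*)$, and $x^*$ is a strict local minimizer. So for each small $\varepsilon>0$ the shell $\varepsilon\le\|x-x^*\|\le2\varepsilon$ contains only finitely many iterates. As $x_{k+1}-x_k\to0$, late iterates cannot jump across it. The inner ball is visited infinitely often, so it contains all late iterates. Thus $x_k\to x^*$.

Suppose $\{\mu_{k+1,j}\}_K\to0$ for some $j\in J$. Then $\{d_k\}_K\to0$ by (2.2), so $\{\delta_k\}_K\to0$, and Lemma 3.5 gives $\{\lambda_{kj}^0\}_K\to\lambda_j^*>0$. This contradicts (2.2). Hence $\liminf\mu_{kj}>0$ for $j\in J$, while $\lim s_{kj}>0$ for $j\notin J$. Lemma 3.1 now bounds $F_k^{-1}$.

(ii) The pair $(d^0,\lambda^0-\lambda^*)$ solves (3.1) with $r=-\nabla\ell(x)$ and $b_j=\lambda_j^*s_j$. These right sides are $O(\zeta)$, hence so is the pair. As $\lambda^*\ge0$, it follows that $v=O(\zeta)$. Lemma 3.2(ii) gives $d^1=O(\zeta)$, so $\sigma=O(\zeta^\eta)=o(\zeta^2)$, and then $(d,\lambda-\lambda^*)=O(\zeta)$. Finally, (2.2) and A6(ii) give $\mu_k\to\lambda^*$.

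(iii) For $j\notin J$ we have $\mu_j\to0$, so $\lambda_j^0=\mu_ja_j^Td^0/s_j=o(\zeta)$ and $v_j=o(\zeta)$. For $j\in J$, eventually $\lambda_j^0>0$, so $v_j=O(\zeta^3)$. Now apply Lemma 3.2(ii) and (3.3). ∎

**Lemma 4.2.** *$z+d=o(\zeta)$. Consequently $\|d\|/\zeta\to1$ and $\|d^0\|/\zeta\to1$.*

*Proof.* For $j\in J$ we have $a_j^Tz=-s_j+o(\zeta)$, so (4.1) gives $a_j^T(z+d)=o(\zeta)$. Next, $Wz=\nabla\ell(x)+o(\zeta)$, and $QWd=QHd^0+o(\zeta)$ by A7 and Lemma 4.1. Hence, by (LS1),
$$
QW(z+d)=Q\big(\nabla\ell(x)+Hd^0\big)+o(\zeta)=QA(\lambda^*-\lambda^0)+o(\zeta)=o(\zeta),
$$
because $Qa_j=0$ for $j\in J$ and $\lambda_j^*-\lambda_j^0=o(\zeta)$ for $j\notin J$.

By A4, $Q_k$ tends to the orthogonal projector $Q^*$ onto $T$. So the linear maps
$$p\mapsto\big((a_{kj}^Tp)_{j\in J},\ Q_kWp\big)$$
converge. Their limit is injective: a vector $p$ in its kernel lies in $T$ and has $p^TWp=p^TQ^*Wp=0$, so $p=0$ by A6(i). For large $k$ these maps are therefore uniformly bounded below. They send $z+d$ to $o(\zeta)$, which proves the lemma. ∎

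Let $x^+=x+d+\tilde d$ be the trial point for $t=1$. It tends to $x^*$, since $\|\tilde d\|\le\|d\|$.

**Lemma 4.3.** *We have $x^+-x^*=o(\zeta)$, $g_j(x^+)=o(\zeta^2)$ for $j\in J$, and $x^+\in X$ for large $k$.*

*Proof.* For $j\notin J$, eventually $g_j(x^+)<0$ by continuity. Also $I_k=J$ for large $k$, since $\lambda_j^0-s_j\to\lambda_j^*+g_j(x^*)$, which is positive on $J$ and negative off $J$. If $J=\emptyset$, then $\tilde d=0$ and Lemma 4.2 finishes the proof.

Let $J\ne\emptyset$, and put $\psi=\zeta^2+\omega\zeta$. Since $\omega\to0$, $\|d\|/\zeta\to1$, $2<\tau<3$ and $0<\gamma<1$, we have
$$
\psi=o(\zeta),\qquad \zeta\psi=o(\phi),\qquad \phi=o(\zeta^2).
$$
For $j\in J$, (4.1) gives
$$g_j(x+d)=(\lambda_j/\mu_j-1)s_j+O(\zeta^2)=O(\psi).$$
The right side of (LS4) is thus $O(\psi)$, and by Lemma 4.1(i) so is its solution $(\tilde d,\hat\lambda)$. In particular $\tilde d$ is not reset for large $k$, and $x^+-x^*=z+d+\tilde d=o(\zeta)$.

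For $j\in J$, the corresponding row of (LS4) now yields
$$
g_j(x^+)=g_j(x+d)+a_j^T\tilde d+O(\zeta\psi)=\frac{s_j\hat\lambda_j-\phi}{\mu_j}+O(\zeta\psi)=-\frac{\phi}{\lambda_j^*}+o(\phi).
$$
This is $o(\zeta^2)$, and it is negative for large $k$. ∎

**Lemma 4.4.** *The unit step is accepted for large $k$.*

*Proof.* By Lemma 4.3 only the decrease of $f$ remains to be checked. Write $f=\ell-\sum_{j\in J}\lambda_j^*g_j$ and expand $\ell$ at $x^*$. Lemma 4.3, Lemma 4.2 and (4.1) give
$$
\begin{aligned}
f(x^+)&=f(x^*)+o(\zeta^2),\\
f(x)&=f(x^*)+\tfrac12z^TWz+\sum_{j\in J}\lambda_j^*s_j+o(\zeta^2),\\
\nabla f(x)^Td&=-z^TWz-\sum_{j\in J}\lambda_j^*\frac{\lambda_j}{\mu_j}s_j+o(\zeta^2).
\end{aligned}
$$
Therefore
$$
f(x^+)-f(x)-\tfrac12\nabla f(x)^Td=-\sum_{j\in J}\lambda_j^*\Big(1-\frac{\lambda_j}{2\mu_j}\Big)s_j+o(\zeta^2),
$$
and every term of the sum is eventually nonnegative. Since $\nabla f(x)^Td\le-\theta\kappa_1\|d^0\|^2$ by Lemma 3.2(i), we obtain
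$$
f(x^+)-f(x)-\alpha\nabla f(x)^Td\le-\big(\tfrac12-\alpha\big)\theta\kappa_1\|d^0\|^2+o(\zeta^2).
$$
The right side is negative for large $k$, because $\|d^0\|/\zeta\to1$. ∎

This brings us to Theorem 4.10 of Ref.[1].

**Theorem 4.5.** *Under A1, A2′ and A3-A7, an infinite sequence produced by Algorithm A converges to $x^*$, and*
$$
\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.
$$

*Proof.* Convergence is Lemma 4.1(i). For large $k$, Lemma 4.4 gives $x_{k+1}=x_k^+$, and Lemma 4.3 gives $x_k^+-x^*=o(\zeta_k)$. ∎

## References

[1] Z.Y. Gao, T.D. Guo, G.P. He, F. Wu, Sequential systems of linear equations algorithm for nonlinear optimization problems – inequality constrained problems, *J. Comput. Math.*, **20**:3 (2002), 301-312.

[2] E.R. Panier, A.L. Tits, J.N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM J. Control Optim.*, **26**:4 (1988), 788-811.

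[3] Z.Y. Gao, G.P. He, F. Wu, Algorithm of sequential systems of linear equations for nonlinear optimization problems, Part I, Technical Report 94-31, Institute of Applied Mathematics, Academia Sinica, Beijing, 1994 (cited from Ref.[1]; not consulted).

[4] M.J.D. Powell, Variable metric methods for constrained optimization, in Mathematical Programming: The State of the Art, Springer-Verlag, Berlin, 1983, 288-311.

[5] H.D. Qi, L. Qi, A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM J. Optim.*, **11**:1 (2000), 113-132.

[6] Y.F. Yang, D.H. Li, L. Qi, A feasible sequential linear equation method for inequality constrained optimization, *SIAM J. Optim.*, **13**:4 (2003), 1222-1244.

[7] S. Bakhtiari, A.L. Tits, A simple primal-dual feasible interior-point method for nonlinear programming with monotone descent, *Comput. Optim. Appl.*, **25** (2003), 17-38.

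[8] C. Tang, H. He, W. Huang, J. Jian, R. Li, A globally and superlinearly convergent QO-free method for nonlinear optimization on Riemannian manifolds, arXiv:2608.09755, 2026.

[9] P.T. Boggs, J.W. Tolle, P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. Control Optim.*, **20** (1982), 161-171.

[10] J.E. Dennis, J.J. Moré, Quasi-Newton methods, motivation and theory, *SIAM Review*, **19** (1977), 46-89.

[11] F. Facchinei, Minimization of SC¹ functions and the Maratos effect, *Oper. Res. Lett.*, **17** (1995), 131-137.

[12] A.M. Ostrowski, Solution of Equations and Systems of Equations, 2nd ed., Academic Press, New York, 1966.

[13] J. Nocedal, S.J. Wright, Numerical Optimization, 2nd ed., Springer, New York, 2006.
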